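# On the Convergence of the Electromagnetism-like Method: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birbil, Fang and Sheu state that their modified electromagnetism-like method (EM) reaches the set of ε-optimal solutions with probability one, whatever the initialization, if every population has full rank. We show that this statement is false. It fails for a linear function on a square when one initial point is a vertex. We then give a short proof of a corrected theorem. If the forces are reversed independently of their random magnitudes, as the original proof supposes, then almost surely either the method converges or every accumulation point of its populations is degenerate. The same proof gives convergence without any rank assumption if the perturbed point occasionally takes a uniformly random direction.

**Key words:** electromagnetism-like method, premature convergence, convergence with probability one

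## 1. Introduction

Stochastic search methods are widely used for the problem

$$\min_{x\in S} f(x),\qquad S=\prod_{k=1}^n[l_k,u_k]\subset\mathbb R^n .$$

One of them is the electromagnetism-like method of Birbil and Fang [1], in which sample points attract and repel each other. Birbil, Fang and Sheu [2] added a randomly perturbed point and stated a convergence theorem for the resulting algorithm.

The usual route to such a theorem is to show that the best point is never lost and that each iteration has a sufficient chance of hitting the target. It appears in Solis and Wets [10], Rudolph [7] and Choi et al. [3]. For EM, the difficulty lies in the hitting probability, for which [2] offers a uniform lower bound through several pages of geometry. We know of no other proof for this algorithm.

Our aim was a simpler proof of the theorem at full strength. **No such proof exists, because the theorem is false as stated** (Theorem 1). We prove instead a version with a stronger rank assumption and with the independent reversals used in the proof in [2] (Theorem 2). The argument estimates no volumes or angles. It shows that accumulation points of the run can be pushed toward the target, one member at a time.

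Failures of convergence are known for other methods. Rudolph [8] studied self-adaptive mutation, Lehre and Witt [6] particle swarms, and Huang and Zhang [5] probabilistic direct search. Treating random draws as controls, as we do, is a standard technique for Markov chains; see Chotard and Auger [4].

Section 2 describes the method and Section 3 gives the counterexample. Section 4 contains the convergence proof, which does not depend on the counterexample. Section 5 records what remains open.

## 2. Review of the Modified EM

A *population* is a tuple $\mathbf x=(x^1,\dots,x^m)\in S^m$, and $Y_t$ is the population after $t$ iterations. We write $\hat w=w/\|w\|$. In two places the pseudocode of [2] differs from the process analyzed in its proof, so we describe both readings.

### 2.1. THE FORCES

Each point has a charge $q^i\in[e^{-n},1]$, and the best point has charge 1. No other property of the charges is needed. (If all objective values agree, we set every charge to 1.) The force of $x^j$ on $x^i$ is

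$$F^i_j=c_{ij}\frac{x^j-x^i}{\|x^j-x^i\|^2},\qquad c_{ij}=\pm q^iq^j, \tag{1}$$

with the plus sign exactly when $f(x^j)<f(x^i)$. Coincident points exert no force on each other.

The *perturbed point* $x^p$ is the point farthest from the best one, with ties resolved by any fixed rule. The total forces are

$$F^i=\sum_{j\ne i}F^i_j\quad(i\neq p),\qquad F^p=\sum_{j\ne p}\xi_jF^p_j .$$

The $\xi_j$ are independent, and each $|\xi_j|$ is uniform on $(0,1)$. Their signs depend on a parameter $\nu\in(0,1)$.

- *Coupled signs* ([2], Algorithm 4): $\xi_j<0$ exactly when $|\xi_j|<\nu$.
- *Independent signs* ([2], proof of Lemma 1, Steps 1 and 2): $\xi_j<0$ with probability $\nu$, independently of $|\xi_j|$.

Put $\nu_0=\min\{\nu,1-\nu\}$. In both readings $\xi_j$ has density at most 1 and takes each sign with probability at least $\nu_0$. With independent signs, its density is at least $\nu_0$ throughout $(-1,1)$.

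### 2.2. THE MOVE

The best point stays in place, as does any point with zero total force. Every other point $w$, with normalized total force $e$, moves to

$$w'=(1-\lambda)w+\lambda T(w,e). \tag{2}$$

The step lengths $\lambda$ are independent and uniform on $(0,1)$. The endpoint $T(w,e)\in S$ is given by one of two rules.

- *Coordinate move* ([2], Algorithm 3): $T_k=w_k+e_k(u_k-w_k)$ if $e_k>0$, and $T_k=w_k+e_k(w_k-l_k)$ otherwise.
- *Ray move* ([2], proof of Lemma 1, Step 3): $T(w,e)$ is the last point of $S$ on the ray from $w$ in direction $e$.

### 2.3. THE PUBLISHED STATEMENT

Let $x^*$ be a global minimizer and let $B^*_\varepsilon=\{x\in S:f(x)\le f(x^*)+\varepsilon\}$. The assumptions of [2] are:

- **(A1)** $B^*_\varepsilon$ contains an open ball of $\mathbb R^n$.
- **(A2)** $f$ is measurable and bounded below.
- **(A3)** $m\ge n+1$, and the vectors of every $Y_t$ have rank $n$.

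Theorem 1 of [2] asserts that they imply

$$\lim_{t\to\infty}P\{Y_t\text{ has a member in }B^*_\varepsilon\}=1. \tag{3}$$

Section 2 of [2] specifies that this result does not depend on the initialization procedure.

## 3. Why the Statement Must Be Modified

### 3.1. THE RANK ASSUMPTION

Call a population *nondegenerate* if its members are distinct and affinely span $\mathbb R^n$. This implies rank $n$. It is equivalent to the nonvanishing of the polynomial

$$G(\mathbf x)=\prod_{i<j}\|x^i-x^j\|^2\cdot\det\sum_{j}(x^j-x^1)(x^j-x^1)^{\mathsf T}.$$

**LEMMA 1.** *If $Y_0$ is nondegenerate, then almost surely every $Y_t$ is nondegenerate.*

*Proof.* Given $Y_t$ and the forces, $G(Y_{t+1})$ is a polynomial in the step lengths whose value at zero is $G(Y_t)$. If this value is nonzero, the polynomial vanishes only on a null set. □

Thus a nondegenerate start already guarantees (A3). The population may nevertheless degenerate in the limit.

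### 3.2. PREMATURE CONVERGENCE

**THEOREM 1.** *Let $S=[0,1]^2$, $m=3$, $f(w)=4w_2-w_1$ and $0<\varepsilon<1$. Take any $\nu\in(0,1)$, either sign rule and either move. For every $\delta>0$ there is a nondegenerate initial population, containing the vertex $0$, such that (A1) and (A2) hold, (A3) holds almost surely, and $B^*_\varepsilon$ is ever visited with probability less than $\delta$.*

*Proof.* The minimum of $f$ is $-1$, so $f<0$ on $B^*_\varepsilon$. Assumptions (A1) and (A2) are clear, and (A3) follows from Lemma 1. We show that one point can stay close to the origin while the other stays close to the diagonal.

For a population $(0,x,y)$ with $x,y\neq0$, put

$$r=\frac{\|y\|}{\|x\|},\qquad \theta(w)=\frac{|w_1-w_2|}{w_1+w_2}.$$

Here $\theta(w)$ is the tangent of the angle between $w$ and the diagonal. Suppose that $\theta(x),\theta(y),r<1/2$. For $w\in\{x,y\}$ we then have $f(w)>0$, and both coordinates of $\hat w$ exceed $1/4$. Hence $0$ is the best point and $x$ is the perturbed point. By (2), every move satisfies

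$$\|w'\|\ge(1-\lambda)\|w\|. \tag{4}$$

Expectations below refer to one iteration. The letter $C$ denotes constants independent of the population.

*Step 1: the forces are nearly radial.* We have

$$\|x\|\,\left\|\frac{x-y}{\|x-y\|^2}-\frac{x}{\|x\|^2}\right\|=\frac{\|y\|}{\|x-y\|}\le2r .$$

So by (1), up to positive factors, the forces on $y$ and $x$ are $-\hat y+h_y$ and $\zeta\hat x+h_x$, where

$$\|h_x\|,\|h_y\|\le2r,\qquad \zeta=-\xi_1\pm q^y\xi_2 .$$

Both forces are almost surely nonzero. Their directions differ from $-\hat y$ and $\operatorname{sign}(\zeta)\hat x$ by at most $4r$ and $4r/|\zeta|$, respectively. The variable $\zeta\in[-2,2]$ has density at most 1, and $P\{\zeta>0\}\ge\nu_0^2$.

*Step 2: the angles hardly grow.* Let $w\in\{x,y\}$ move in a fixed direction $e$ within distance $\eta$ of $\hat w$ (*outward*) or of $-\hat w$ (*inward*). We claim that

$$E\,\theta(w')\le\theta(w)+C\sqrt\eta. \tag{5}$$

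Since $\theta\le1$, we may assume $\eta<1/4$. The coordinates of $e$ are then both positive or both negative.

For the coordinate move, let $w''$ be the result of using the exact direction $\pm\hat w$ with the same $\lambda$. Put $s=\hat w_1+\hat w_2\in(1,\sqrt2]$. Adding and subtracting the coordinates of $w''$ gives

$$\theta(w'')=\theta(w)\,\frac{1+\lambda/\|w\|-\lambda s}{1+\lambda/\|w\|-\lambda/s}\ \ \text{(outward)},\qquad \theta(w'')=\theta(w)\,\frac{|1-\lambda s|}{1-\lambda/s}\ \ \text{(inward)}.$$

The first fraction lies in $(0,1]$. The second is at most 1 for $\lambda\le1/s$. On $[1/s,1]$ it is convex with end values $0$ and $s$, so its mean there is at most $s/2<1$. Thus $E\,\theta(w'')\le\theta(w)$.

In the outward case, $\|w'-w''\|\le\lambda\eta$ and $\|w'\|\ge\lambda$, because $w'_k\ge\lambda e_k$. In the inward case, $\|w'-w''\|\le\eta\|w\|$.

For the ray move, put $w''=w$. Then $w'$ lies within $\eta\|w'-w\|$ of the line $\mathbb Rw''$.

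In every case, (4) shows that the sine of the angle between $w'$ and $w''$ is at most $2\eta/(1-\lambda)$. On the positive quadrant, $\theta$ is a Lipschitz function of the polar angle. Therefore

$$\theta(w')\le\theta(w'')+C\min\Big\{1,\frac{\eta}{1-\lambda}\Big\}\le\theta(w'')+C\sqrt{\frac{\eta}{1-\lambda}},$$

and integration proves (5). Since $E|\zeta|^{-1/2}\le C$, Step 1 now gives a constant $C_1\ge1$ such that

$$E[\theta(x')+\theta(y')]\le\theta(x)+\theta(y)+C_1\sqrt r. \tag{6}$$

*Step 3: the ratio $r$ contracts.* Let $\beta=1/\sqrt2$ for the coordinate move and $\beta=1$ for the ray move. For $|\alpha|<1$, put

$$M(\alpha)=E(1-\beta\lambda)^\alpha,\qquad g(\alpha)=M(\alpha)\big[\nu_0^2+(1-\nu_0^2)M(-\alpha)\big].$$

Then $g(0)=1$ and $g'(0)=\nu_0^2\,E\log(1-\beta\lambda)<0$. Fix $\alpha\in(0,1/2)$ and $\gamma$ with $g(\alpha)<\gamma<1$.

As $\theta(w),\eta\to0$, an inward move satisfies $\|w'\|/\|w\|\to1-\beta\lambda$. By (4) and dominated convergence, $E(\|w'\|/\|w\|)^{\pm\alpha}\to M(\pm\alpha)$.

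Now let $\theta(x),\theta(y),r\to0$. The point $y$ moves inward, so $E(\|y'\|/\|y\|)^\alpha\to M(\alpha)$. For $E(\|x\|/\|x'\|)^\alpha$ we distinguish three events.

- If $\zeta>\sqrt r$, the move is outward and $\|x'\|\ge\|x\|$.
- If $\zeta<-\sqrt r$, the move is inward with $\eta\le4\sqrt r$, and the conditional expectation is $M(-\alpha)+o(1)$.
- The event $|\zeta|\le\sqrt r$ contributes at most $2\sqrt r/(1-\alpha)$, by (4).

The two points move independently, $M(-\alpha)\ge1$, and $P\{\zeta<0\}\le1-\nu_0^2$. Hence $\limsup E(r'/r)^\alpha\le g(\alpha)$. So there is $v\in(0,1/2)$ such that

$$E(r')^\alpha\le\gamma r^\alpha\qquad\text{whenever }\theta(x),\theta(y),r<v. \tag{7}$$

*Step 4: a supermartingale.* Let

$$V=\theta(x)+\theta(y)+\frac{C_1}{1-\gamma}\,r^\alpha .$$

If $V<v$, then (6) and (7) apply and give $EV'\le V$. Thus $V$, stopped when it first reaches $[v,\infty)$, is a nonnegative supermartingale. By the maximal inequality, it ever reaches that interval with probability at most $V_0/v$. On all other runs $f\ge0$ at every point visited, so $B^*_\varepsilon$ is missed.

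Finally, take $x=(1/2,1/2)$ and $y=(\tau,\tau+\tau^2)$. This population is nondegenerate, and $V_0\to0$ as $\tau\downarrow0$. □

The condition $V_0<v$ is open in $(x,y)$. Hence (3) also fails if one point starts at the origin and the other two are sampled uniformly.

In particular, the uniform bound in Lemma 1 of [2] is false. Step 2 of its proof bounds a volume from below using the lengths of the component forces. That volume also depends on the angles between the forces, which (A3) does not bound.

## 4. Convergence Results

### 4.1. NOTATION AND ASSUMPTIONS

We keep (A1) and (A2), and the initial population is arbitrary. An *accumulation point* is a subsequential limit of $(Y_t)$ in the compact set $S^m$. In place of (A3) we use:

- **(A3′)** Almost surely, at least one accumulation point is nondegenerate.

### 4.2. CONVERGENCE WITH PROBABILITY ONE

A run *converges* if $Y_t$ has a member in $B^*_\varepsilon$ for all large $t$. The best point does not move, so the best objective value never increases. A single visit to $B^*_\varepsilon$ therefore implies convergence, and almost sure convergence implies (3).

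We use Lévy's conditional Borel–Cantelli lemma [11, §12.15]: *if $(\mathcal F_t)$ is a filtration and $E_t\in\mathcal F_{t+1}$, then almost surely on the event $\sum_tP(E_t\mid\mathcal F_t)=\infty$, infinitely many $E_t$ occur.* For us, $\mathcal F_t$ is the history up to $Y_t$.

### 4.3. CONVERGENCE PROOF

**LEMMA 2.** *Use independent signs and either move. Almost surely, every nondegenerate accumulation point $\mathbf x$ has an index $p$ with the following property. For every $z\in\operatorname{int}S$, replacing $x^p$ by*

$$y=x^p+\frac{z-x^p}{\sqrt n}$$

*gives another accumulation point.*

*Proof.* Apply Lévy's lemma to the events $\{Y_{t+1}\in U\}$ for each $U$ in a countable base of $S^m$. Fix a run outside the resulting null sets.

Choose a subsequence along which $Y_t\to\mathbf x$, the perturbed index is a constant $p$, and the coefficients $c_{pj}$ converge. Since $|c_{pj}|\ge e^{-2n}$, the forces $F^p_j$ converge to nonzero multiples $v_j$ of $x^j-x^p$. These vectors span $\mathbb R^n$.

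We may assume $z\ne x^p$. There are a unit vector $e$ and a step $\lambda^\circ\in(0,1)$ that move $x^p$ to $y$, with $T$ continuous at $(x^p,e)$:

- For the ray move, aim $e$ at $y$. Both claims hold because $y$ is interior to $S$.
- For the coordinate move, $T$ is continuous everywhere. Write $y_k-x^p_k=a_kR_k$, where $R_k$ is the distance from $x^p_k$ to the bound it is moving toward, and $a_k=0$ if $y_k=x_k^p$. Then $|a_k|<1/\sqrt n$, so we can take $e=\hat a$ and $\lambda^\circ=\|a\|$.

Since the $v_j$ span, some $\xi^\circ\in(-1,1)^{m-1}$ makes $\sum_j\xi^\circ_jv_j$ a positive multiple of $e$.

Let $U$ be a basic neighborhood of the new population. By continuity there is $\delta>0$ such that, at all late times of the subsequence, $Y_{t+1}\in U$ whenever

$$\|\xi-\xi^\circ\|<\delta,\qquad|\lambda_p-\lambda^\circ|<\delta,\qquad\lambda_i<\delta\quad(i\ne p).$$

Indeed, the other points then move by at most $\delta\operatorname{diam}S$, whatever their forces. These draws have a fixed positive probability. By Lévy's lemma, $U$ is visited infinitely often. □

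**THEOREM 2.** *Assume (A1) and (A2), and use independent signs and either move. Almost surely, either the run converges or all its accumulation points are degenerate. In particular, under (A3′) the method converges with probability one and (3) holds.*

*Proof.* Let $B\subset B^*_\varepsilon$ be an open ball with center $z^\circ$ and radius $\rho$. Suppose that $\mathbf x$ is a nondegenerate accumulation point with no member in $B$.

Apply Lemma 2 with $\|z-z^\circ\|<\rho/2$, choosing $z$ so that the new population is nondegenerate. This is possible because $G$, evaluated at that population, is a polynomial in $z$ that is nonzero at $z=x^p$. Then

$$\|y-z^\circ\|\le\Big(1-\frac1{\sqrt n}\Big)\|x^p-z^\circ\|+\frac{\rho}{2\sqrt n}\le\|x^p-z^\circ\|-\frac{\rho}{2\sqrt n}.$$

So the nonnegative quantity $\sum_i\|x^i-z^\circ\|$ falls by at least $\rho/(2\sqrt n)$. This can be repeated only finitely often, and we arrive at an accumulation point with a member in $B$. Since $B$ is open, some $Y_t$ has a member in $B$, and the run converges. □

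The authors of [2] mention Gaussian perturbation as an alternative to their procedure, and Choi et al. [3] analyze added noise for general swarm methods. Our proof shows that occasional noise in the direction alone suffices, even for the pseudocode as printed.

**COROLLARY 1.** *Assume (A1), (A2) and $m\ge2$, and use either sign rule and either move. At each iteration, independently and with a fixed positive probability, give the perturbed point a uniformly random unit direction. Then the method converges with probability one from every initial population.*

*Proof.* Lemma 2 uses nondegeneracy and independent signs only to obtain a direction near $e$ with probability bounded away from zero. The added draw supplies this at every population. So the conclusion of Lemma 2 holds for all accumulation points, and one exists by compactness. Repeat the proof of Theorem 2 with $z=z^\circ$. □

### 4.4. COMPUTATIONAL CONSIDERATIONS

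For the process analyzed in the proof in [2], the false uniform bound has a simple quantitative replacement. Let $W_t$ be the $n\times(m-1)$ matrix with columns $F^p_j$. Let $\sigma_t$ be the ratio of the smallest to the largest of its $n$ singular values. Write $\mu$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and $D=\operatorname{diam}S$.

**PROPOSITION 1.** *Assume (A2), use independent signs and the ray move, and let $Y_0$ be nondegenerate. For every measurable $A\subset S$,*

$$P\{Y_{t+1}\text{ has a member in }A\mid\mathcal F_t\}\ge c\,\sigma_t^{\,n-1}\mu(A),\qquad c=\frac{\nu_0^{m-1}\omega_{m-1}}{n\,\omega_nD^n}.$$

*Proof.* The law of $\xi$ dominates $\nu_0^{m-1}\omega_{m-1}$ times the uniform law on the unit ball. Under the latter law, the projection of $\xi$ on the row space of $W_t$ is rotation invariant. So the direction of $W_t\xi$ is distributed as that of a uniform point in an ellipsoid whose semiaxes are the singular values. The inscribed ball fills at least a fraction $\sigma_t^{n-1}$ of this ellipsoid, and on that ball the direction is uniform.

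Finally, we use the polar-coordinate calculation familiar from hit-and-run sampling [9]. A ray move from $w$ in a uniform direction has density

$$\frac{1}{n\omega_n\,\|T(w,e)-w\|\,\|y-w\|^{n-1}}\ge\frac1{n\omega_nD^n}$$

at each interior point $y\neq w$, where $e$ is the direction of $y-w$. Multiplying the three factors proves the bound. □

In this setting, Lévy's lemma shows that if $\mu(B^*_\varepsilon)>0$, then almost every run with $\sum_t\sigma_t^{n-1}=\infty$ converges.

## 5. Conclusion

Full rank at every iteration does not make the modified EM converge from every start. With independent signs, one nondegenerate accumulation point is enough. With an occasional uniform direction, no rank assumption is needed under any of the four readings.

We have not proved Theorem 2 for coupled signs, and we give no criterion in terms of $f$ for (A3′). Our counterexample places one initial point at a vertex, so it leaves open whether (3) holds when all $m$ initial points are sampled uniformly.
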